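# Tensor Canonical Correlation Analysis with Several Components: Separability, Cycles and Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the two alternating algorithms for tensor canonical correlation analysis, the SVD-based algorithm and the higher-order power method, can be guaranteed to converge with several components per mode. We consider the algorithms without a ridge term, for positive definite within-view covariances and ranks smaller than the dimensions. If the variance of each view separates along every mode that carries two or more components, then every trajectory whose steps are uniformly well posed converges. For every other pair of within-view covariances, open sets of cross-covariances produce attracting cycles of any prescribed period, as well as chaos. Two small examples show that the failure can be global. In the first, neither algorithm converges from any initial point. In the second, one inexact update is amplified exponentially from almost every initial point.

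## 1 Introduction

Canonical correlation analysis (CCA) looks for linear features of two data sets that are as correlated as possible. When the observations are matrices or tensors, it is economical to reduce each mode by its own loading matrix. Lee and Choi [8] introduced this idea for matrices under the name 2DCCA, and computed the loadings by solving an ordinary CCA problem in one mode at a time. Chen, Kolar and Tsay [2] extended it to tensors (TCCA) and replaced the eigenproblems by least squares steps, which gives a higher-order power method (HOPM).

The main theorem of [2] needs no statistical model. With one component in each mode, invertible within-view covariances and a positive initial correlation are enough for the iterates to converge [2, Theorem 4.2]. Dimension reduction usually calls for several components, and [2, Section 4.5] gives an algorithm with $r_j$ components in mode $j$. It is natural to ask how far the theorem extends to that algorithm.

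In this paper we answer the question for every order and every choice of ranks below the dimensions. The answer depends on whether the variance of a rank-one projection factors along the modes with $r_j\ge 2$. If it does, the algorithms are block ascent methods. If it does not, however small the departure, a suitable cross-covariance makes them imitate any map of the quadratic family $v\mapsto a-v^2$.

The cause is the normalization. Every component is scaled to unit variance, even one that carries almost no correlation. Such a component can move at almost no cost in correlation, yet it changes the covariance matrices seen by the other modes. Those modes respond and move it again, and no objective function controls this loop.

### 1.1 Main Contributions

All results concern the algorithms with unit-variance normalization and no ridge term.

- For positive definite within-view covariances and ranks below the dimensions, we give a necessary and sufficient condition for all uniformly well-posed trajectories to converge, whatever the cross-covariance (Theorems 4.2 and 4.3). The condition is empty when all ranks equal one.
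- Whenever the condition fails, we construct attracting cycles of every period and chaotic trajectories. Both persist under small changes of the data.
- For ranks $(2,1)$, we give an open set of covariances on which neither algorithm converges from any initial point (Proposition 5.1). No initialization scheme can help there.
- For ranks $(2,1)$, we give $3\times3$ data on which an error $\eta$ in one least squares step grows to order at least $\min\{1,1.9^k\sqrt\eta\}$ within $k$ sweeps, from almost every initial point (Proposition 5.2).

## 2 Related works

The closest work is [2], whose convergence theorem and error bound concern one component per mode. Its revised version [3] adds a local convergence result for one pair of loadings under a model with Kronecker covariance, and remarks that this analysis extends to several components. It also notes that the convergence properties of the algorithm of Lee and Choi were unknown. Min, Chi and Zhou [11] and Girka et al. [5] study tensor CCA with and without separable covariance, but optimize over CP-structured canonical vectors with different algorithms.

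For the analogous iterations in tensor discriminant analysis, Wang et al. [14] point out that convergence is not guaranteed and propose another procedure. We know of no earlier characterization of the covariances for which 2DCCA or TCCA converges, and of no earlier proof that they have attracting cycles.

Our convergence proof adapts the Łojasiewicz argument of [1, 2, 13]. The Tucker decomposition is treated under similar singular value gap conditions in [9, 16]. The main new result is the converse, which borrows two ideas. One is the convexity of the log-variance along matrix exponentials [7, 15], which underlies the flip-flop algorithm for Kronecker covariances [4]. The other is to obtain the quadratic family as a rescaling limit, as in the theory of homoclinic bifurcations [12].

## 3 Preliminaries

### 3.1 Multilinear Algebra and Notation

Let $m\ge2$, and let $\mathcal X\in\mathbb R^{d_1\times\dots\times d_m}$ and $\mathcal Y\in\mathbb R^{d'_1\times\dots\times d'_m}$ have mean zero. The data enter only through the population or sample covariances $\Sigma_{XX},\Sigma_{YY},\Sigma_{XY}$ of the vectorized tensors. We always assume that $\Sigma_{XX}$ and $\Sigma_{YY}$ are positive definite. We call $\Sigma_{XY}$ *admissible* if the joint covariance is positive definite. Every such joint covariance is the second-moment matrix of a sample of any size $n\ge\prod d_j+\prod d'_j$.

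For symmetric matrices $S_j$ and for $M_j\in\mathbb R^{d_j\times d_j'}$, define the multilinear forms

$$q_x(S)=\langle\Sigma_{XX},S_1\otimes\dots\otimes S_m\rangle,\qquad F(M)=\langle\Sigma_{XY},M_1\otimes\dots\otimes M_m\rangle,$$

and define $q_y$ in the same way from $\Sigma_{YY}$. After multiplication by a small positive number, any multilinear form $F$ comes from an admissible cross-covariance.

Given loadings $U_j\in\mathbb R^{d_j\times r_j}$ and $V_j\in\mathbb R^{d'_j\times r_j}$ of full column rank, put

$$P_j=U_jU_j^\top,\qquad Q_j=V_jV_j^\top,\qquad M_j=U_jV_j^\top .$$

The covariance matrices of mode $j$, after projecting the other modes, are defined by

$$\langle A_j,S\rangle=q_x(P_1,\dots,S,\dots,P_m),\qquad \langle B_j,S\rangle=q_y(Q_1,\dots,S,\dots,Q_m),$$

$$\langle C_j,M\rangle=F(M_1,\dots,M,\dots,M_m),$$

with the free argument in position $j$. The matrices $A_j$ and $B_j$ are symmetric positive definite. We write $K_j=A_j^{-1/2}C_jB_j^{-1/2}$, $P_{-j}=(P_l)_{l\ne j}$ and $\operatorname{polar}(N)=N(N^\top N)^{-1/2}$. Singular values $\sigma_i$ are listed in decreasing order and padded with zeros.

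### 3.2 Separable Modes

Mode $j$ is *separable* for $\mathcal X$ if there are a positive definite matrix $A$ and a function $f$ such that

$$\operatorname{Var}\langle u_1\circ\dots\circ u_m,\mathcal X\rangle=(u_j^\top Au_j)\,f(u_{-j})\qquad\text{for all }u_1,\dots,u_m .$$

The matrices $uu^\top$ span the symmetric matrices. Hence mode $j$ is separable exactly when the multilinear map $P_{-j}\mapsto A_j$ takes all its values on one line. A Kronecker product covariance is separable in every mode.

### 3.3 The Łojasiewicz Inequality and Transversality

We use two standard results.

**Lemma 3.1** (Łojasiewicz [10]; see [1]). *Let $f$ be real analytic on an analytic submanifold of Euclidean space, and let $z^*$ be a point of it. There are $c>0$ and $\theta\in(0,1/2]$ such that $|f(z)-f(z^*)|^{1-\theta}\le c\|\operatorname{grad}f(z)\|$ near $z^*$.*

**Lemma 3.2** (parametric transversality [6, Chapter 2]). *Let $\Psi(P,G)$ be smooth on an open subset of $\mathcal P\times\mathbb R^N$, where $\mathcal P$ is a manifold. Suppose that at each zero of $\partial_P\Psi$, the only tangent vector $\dot P$ with $\partial_G\partial_P\Psi(\dot P)=0$ and $\partial_P^2\Psi(\dot P,\cdot)=0$ is zero. Then for almost every $G$, all critical points of $\Psi(\cdot,G)$ are nondegenerate.*

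## 4 General Tensor Canonical Correlation Analysis

### 4.1 Algorithms

A *sweep* updates the modes $j=1,\dots,m$ in turn, each time computing $A_j,B_j,C_j$ from the latest loadings. To each step we attach a *margin*, which measures how well posed it is.

#### 4.1.1 SVD-based algorithm

Let the columns of $\bar U,\bar V$ be the leading $r_j$ pairs of singular vectors of $K_j$, and set

$$U_j\leftarrow A_j^{-1/2}\bar U,\qquad V_j\leftarrow B_j^{-1/2}\bar V .$$

For $m=2$ this is the method of Lee and Choi [2, Algorithm 1], with unit-variance normalization and no ridge. The margin is $\sigma_{r_j}(K_j)-\sigma_{r_j+1}(K_j)$.

#### 4.1.2 Higher-order Power Method

Following [2, Algorithm 6], set

$$\tilde U=A_j^{-1}C_jV_j,\qquad U_j\leftarrow\tilde U(\tilde U^\top A_j\tilde U)^{-1/2},$$

$$\tilde V=B_j^{-1}C_j^\top U_j,\qquad V_j\leftarrow\tilde V(\tilde V^\top B_j\tilde V)^{-1/2}.$$

The margin is $\sigma_{r_j}(K_jB_j^{1/2}V_j)/\|B_j^{1/2}V_j\|_2$, evaluated before the step. If it is positive, then $\tilde U$ has full rank. So does $\tilde V$, because $U_j^\top C_jV_j$ is positive definite after the first half of the step.

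#### 4.1.3 States and the relation between the algorithms

Loadings are meaningful only up to $(U_j,V_j)\sim(aU_jO,\,bV_jO)$, where $a,b>0$ and $O$ is orthogonal. We write $s_j$ for the equivalence class and call $(s_1,\dots,s_m)$ the *state*. Convergence always means convergence of the state.

The states form an analytic manifold, and both sweeps are well defined on it where the margins are positive. There they are analytic in the state and in the covariances. Multiplying $\Sigma_{XY}$ by a positive number does not change them.

A trajectory is *regular* if its margins are bounded away from zero. This is the meaning of "uniformly well posed" above.

The two algorithms agree when $C_j$ has rank exactly $r_j$. For $G$ of full column rank, write

$$\Pi(A,G)=A^{-1}G(G^\top A^{-1}G)^{-1}G^\top A^{-1}.$$

**Proposition 4.1.** *Suppose $C_j=GRH^\top$, where $G$ and $H$ have full column rank $r_j$, and $R$ and $H^\top V_j$ are invertible. Put*

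$$\hat U=A_j^{-1}G(G^\top A_j^{-1}G)^{-1/2},\qquad \hat V=B_j^{-1}H(H^\top B_j^{-1}H)^{-1/2},$$

$$N=(G^\top A_j^{-1}G)^{1/2}R\,(H^\top B_j^{-1}H)^{1/2}.$$

*Then both steps have positive margin and return the class of $(\hat U\operatorname{polar}(N),\hat V)$. After the step, $P_j=\Pi(A_j,G)$, $Q_j=\Pi(B_j,H)$, $\langle C_j,M_j\rangle>0$, and $H^\top V_j$ is invertible.*

*Proof.* We have $K_j=(A_j^{1/2}\hat U)N(B_j^{1/2}\hat V)^\top$, and the outer factors have orthonormal columns. This gives the positivity of the margins and the result of the SVD-based step.

Let $O=\operatorname{polar}(N)$. In HOPM, the new $U_j$ is an $A_j$-orthonormal basis of the range of $A_j^{-1}G$, so $U_j=\hat UO_1$ with $O_1$ orthogonal. Then

$$B_j^{1/2}V_j=\operatorname{polar}(B_j^{1/2}\hat VN^\top O_1)=B_j^{1/2}\hat VO^\top O_1,$$

which gives the same class. Finally, $\langle C_j,M_j\rangle=\langle N,O\rangle>0$ and $H^\top\hat V=(H^\top B_j^{-1}H)^{1/2}$. □

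### 4.2 Convergence Analysis

Let $J=\{j:r_j\ge2\}$ be the set of modes with several components.

**Theorem 4.2.** *Suppose every mode in $J$ is separable for both $\mathcal X$ and $\mathcal Y$. Then for every matrix $\Sigma_{XY}$, every regular trajectory of either algorithm converges.*

*Proof.* The algorithms commute with a change of basis in any mode of either view. We may therefore assume that $A_j$ and $B_j$ are multiples of the identity for $j\in J$. After the first sweep, all loadings can then be rescaled to have orthonormal columns. On such loadings consider the analytic function

$$\rho=F(M)\big/\sqrt{q_x(P)\,q_y(Q)} .$$

For HOPM, the blocks of the variable $z$ are the matrices $U_j$ and $V_j$. For the SVD-based algorithm they are the partial isometries $M_j$, which determine $P_j=M_jM_j^\top$ and $Q_j=M_j^\top M_j$. In both cases $z$ ranges over a product of compact analytic manifolds. Let $z_k$ be its value after $k$ sweeps.

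*(Sufficient increase)* The matrices

$$\bar U=(r_j/q_x)^{1/2}A_j^{1/2}U_j,\qquad \bar V=(r_j/q_y)^{1/2}B_j^{1/2}V_j$$

have orthonormal columns. Indeed, for $j\in J$ they equal $U_j$ and $V_j$, and for $j\notin J$ they are unit vectors. This is the step that uses separability. With the other modes fixed, passing to $\bar U$, $\bar V$ or $\bar U\bar V^\top$ is a bi-Lipschitz change of the block, with constants depending only on $\Sigma_{XX}$ and $\Sigma_{YY}$. Moreover,

$$\rho=\langle K_j,\bar U\bar V^\top\rangle/r_j .$$

Let $K$ be any matrix with $\gamma=\sigma_r(K)-\sigma_{r+1}(K)>0$, and let $W^*$ be the partial isometry formed from its leading $r$ singular pairs. Then $W^*$ also maximizes $\langle K-\gamma W^*,W\rangle$ over partial isometries $W$ of rank $r$. Hence

$$\langle K,W^*-W\rangle\ge\gamma\langle W^*,W^*-W\rangle=\tfrac\gamma2\|W^*-W\|_F^2. \tag{1}$$

For the SVD-based step, apply (1) to $K_j$. The HOPM step is $\bar U'=\operatorname{polar}(K_j\bar V)$ followed by $\bar V'=\operatorname{polar}(K_j^\top\bar U')$. Apply (1) to $K_j\bar V$ and to $K_j^\top\bar U'$, and note that

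$$\sigma_{r_j}(K_j^\top\bar U')\ge\sigma_{r_j}(\bar V^\top K_j^\top\bar U')=\sigma_{r_j}(K_j\bar V),$$

which is the margin. Thus every update maximizes $\rho$ over its block, and regularity gives $c>0$ with

$$\rho(z_{k+1})-\rho(z_k)\ge c\|z_{k+1}-z_k\|^2. \tag{2}$$

*(Gradient bound)* Each block of $\operatorname{grad}\rho$ vanishes just after that block is updated, at a point within distance $\|z_{k+1}-z_k\|$ of $z_k$. Since the gradient is Lipschitz,

$$\|\operatorname{grad}\rho(z_k)\|\le L\|z_{k+1}-z_k\|. \tag{3}$$

*(Finite length)* Let $z^*$ be a cluster point and put $e_k=\rho(z^*)-\rho(z_k)$, so that $e_k\downarrow0$. If some $e_k$ vanishes, the sequence is eventually constant by (2). Otherwise, for $z_k$ near $z^*$, Lemma 3.1 together with (2) and (3) gives

$$e_k^\theta-e_{k+1}^\theta\ge\theta e_k^{\theta-1}(e_k-e_{k+1})\ge c'\|z_{k+1}-z_k\| .$$

By summation, once $z_k$ is close enough to $z^*$, the remaining path stays near $z^*$ and has finite length. Hence $z_k\to z^*$. □

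When $J$ is empty, the margin of HOPM is at least the current correlation, which never decreases. A positive initial correlation then implies regularity, and we recover the convergence statement of [2, Theorem 4.2].

### 4.3 Cycles and Chaos

An *attracting cycle* is a periodic trajectory with positive margins at which the Jacobian of the return map has spectral radius less than one. It attracts an open set of initial states, and their trajectories are regular.

We call an algorithm *chaotic* if there are a mode $j$ and disjoint compact sets of states $\mathcal B_+,\mathcal B_-$ with the following property. For every sequence of signs $(\omega_k)$, some regular trajectory lies in $\mathcal B_{\omega_k}$ just before its $k$-th update of mode $j$, for all $k$.

**Theorem 4.3.** *Let $1\le r_j<\min(d_j,d_j')$ for all $j$. Let $\Sigma_{XX},\Sigma_{YY}$ be any positive definite covariances such that some mode in $J$ is not separable for one of the views.*

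1. *For every $p\ge2$, there is an admissible $\Sigma_{XY}$ for which both algorithms have an attracting cycle of least period $p$.*
2. *There is an admissible $\Sigma_{XY}$ for which both algorithms are chaotic.*

*Each conclusion holds on a neighborhood of the triple $(\Sigma_{XX},\Sigma_{YY},\Sigma_{XY})$.*

*Proof.* Assume that the view is $\mathcal X$. The argument for $\mathcal Y$ is the same, because the output in Proposition 4.1 is symmetric in the views and its condition on $H^\top V_j$ holds near the base state constructed below.

We first find a stable equilibrium that responds when one column in a mode of $J$ is moved. We then use the cross-covariance to feed the response back to that column.

*(A stable equilibrium)* Let $\mathcal P$ be the manifold of tuples $(P_1,\dots,P_m)$ of positive semidefinite matrices of ranks $r_j$, each taken up to a positive factor. For $G=(G_1,\dots,G_m)$ with $G_j\in\mathbb R^{d_j\times r_j}$, define

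$$\Psi_G(P)=\log q_x(P)-\sum_j\frac1{r_j}\log\det(G_j^\top P_jG_j)$$

on the open set where the determinants are positive. Call $P$ a *stable equilibrium* for $G$ if it is a critical point of $\Psi_G$ with positive definite Hessian.

**Lemma 4.4.** *Almost every $G$ has a stable equilibrium. A stable equilibrium is a fixed point of the cyclic iteration*

$$P_j\leftarrow\Pi(A_j,G_j),\qquad j=1,\dots,m, \tag{4}$$

*and the Jacobian of one cycle there has spectral radius less than one.*

*Proof.* Let each $G_j$ have full rank. The function $e^{-\Psi_G}$ is continuous on the compact set of trace-one positive semidefinite tuples with ranks at most $r_j$. It vanishes when a rank drops, and it is positive at $P_j\propto G_jG_j^\top$. So $\Psi_G$ has a minimizer, and for the first claim it suffices to check the hypothesis of Lemma 3.2.

Let $\dot P$ satisfy the two conditions of that lemma, and represent it by variations $\dot U_j$. Differentiating $\partial_P\Psi_G(\dot P)$ with respect to $G_j$, in a direction $E$ with $E^\top U_j=0$, gives

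$$-\frac2{r_j}\operatorname{tr}\big((G_j^\top U_j)^{-1}E^\top\dot U_j\big).$$

This vanishes for all such $E$, so the columns of $\dot U_j$ lie in the range of $U_j$. Hence $\dot P$ is tangent to a curve $P_j(t)=U_je^{tZ_j}U_j^\top$ with $Z_j$ symmetric.

Along this curve the determinant terms of $\Psi_G$ are affine in $t$. Diagonalizing the $Z_j$ gives $q_x(P(t))=\sum_i a_ie^{tz_i}$, where all $a_i>0$ and the $z_i$ run over the sums of one eigenvalue from each $Z_j$. The second derivative of $\log q_x$ at $t=0$ is therefore a weighted variance of the $z_i$. It vanishes only if every $Z_j$ is scalar, which means $\dot P=0$. This proves the first claim.

Stationarity of $\Psi_G$ in mode $j$ reads

$$A_jU_j=\frac{q_x}{r_j}G_j(U_j^\top G_j)^{-1}.$$

Equivalently, $U_j$ spans the range of $A_j^{-1}G_j$ and $U_j^\top A_jU_j\propto I$, that is, $P_j\propto\Pi(A_j,G_j)$. So a stable equilibrium is fixed by (4). By implicit differentiation, the Jacobian of (4) is the block Gauss–Seidel matrix of the Hessian. That matrix strictly decreases the Hessian norm of every nonzero vector, so its spectral radius is less than one. □

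By the implicit function theorem, a stable equilibrium continues analytically to stable equilibria $P(G)$ for nearby $G$.

**Lemma 4.5.** *There are $G$, a stable equilibrium for it, and $j\in J$ such that $\partial P_{-j}(G)/\partial G_j\neq0$.*

*Proof.* We begin with a spanning fact. If $r<d$ and $G$ ranges over a nonempty open set of $d\times r$ matrices, then the matrices $\Pi(A,G)$ span all symmetric matrices. By a change of basis we may take $A=I$. A symmetric $S$ orthogonal to these projectors is orthogonal to all projectors of rank $r$, by analyticity. Then any $r$ eigenvalues of $S$ sum to zero, and $r<d$ forces $S=0$.

Now suppose that the lemma is false. Take a product of open balls, one for each $G_j$, on which $P(G)$ is defined. Use representatives of trace one. For each $j\in J$, the tuple $P_{-j}(G)$ does not depend on $G_j$.

Fix $j\in J$. Let $\dot P_{-j}$ be any tangent vector at $P_{-j}(G)$, and let $\dot A_j$ be the resulting variation of $A_j$. Stationarity in the modes $l\ne j$ gives

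$$\langle\dot A_j-\lambda A_j,\,P_j\rangle=0,$$

where $\lambda$ is the variation of $\sum_{l\neq j}r_l^{-1}\log\det(G_l^\top P_lG_l)$. Now vary $G_j$. The quantities $A_j,\dot A_j,\lambda$ do not change, while the matrices $P_j\propto\Pi(A_j,G_j)$ span the symmetric matrices. Hence $\dot A_j=\lambda A_j$. It follows that $A_j/\operatorname{tr}A_j$, evaluated at $P(G)$, has zero derivative in $G$. It is therefore a constant $A_j^0$.

Consequently, $P_j\propto\Pi(A_j^0,G_j)$ depends only on $G_j$ when $j\in J$, and $(P_l)_{l\notin J}$ depends only on $(G_l)_{l\notin J}$. The latter map is a submersion. Indeed, with $(G_j)_{j\in J}$ fixed, the relations $G_l\propto A_lU_l$ recover the lines spanned by the vectors $G_l$ smoothly from $(P_l)_{l\notin J}$. The map thus has rank at least $\sum_{l\notin J}(d_l-1)$, which is the dimension of its target.

By the spanning fact, the set of all $P(G)$ contains a product set in which each factor spans the symmetric matrices. For $j\in J$, the multilinear map $A_j$ sends this product set into the line $\mathbb RA_j^0$. It therefore takes all its values on that line. So every mode in $J$ is separable, which is a contradiction. □

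*(The base system)* Starting each sweep at a different mode only shifts the trajectories. It preserves periodic orbits, their least periods and the nonzero eigenvalues of their return maps. We may thus relabel the modes cyclically so that $j=1$ in Lemma 4.5.

Write $r=r_1\geq 2$ and $G_1=[g_1,\dots,g_r]$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. After permuting the columns of $G_1$, there is a vector $g$ such that $P_{-1}(G)$ has nonzero derivative at $\xi=0$ along

$$G_1(\xi)=G_1+\xi\,ge_r^\top .$$

Apply Lemma 4.4 to $\mathcal Y$ to obtain $H=(H_1,\dots,H_m)$ with a stable equilibrium $Q$.

Let $s=(s_2,\dots,s_m)$ and define a map $\Theta(s,\xi)$ as follows. Set $P_1=\Pi(A_1,G_1(\xi))$ and $Q_1=\Pi(B_1,H_1)$. Then update modes $2,\dots,m$ by the formula of Proposition 4.1 with $C_j=G_jH_j^\top$.

The result depends on $s$ only through $(P_{-1},Q_{-1})$, and these two tuples follow independent iterations of the form (4). The stable equilibria therefore give a fixed point $s^*(\xi)$ of $\Theta(\cdot,\xi)$ for small $\xi$. Put $s^*=s^*(0)$, and let $T=\partial_s\Theta$ and $b=\partial_\xi\Theta$ at $(s^*,0)$. Let $\mathcal W$ be the kernel of the differential of $s\mapsto Q_{-1}$ at $s^*$. We record three facts.

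- The spectral radius of $T$ is less than one, because its nonzero eigenvalues are those of the two Jacobians in Lemma 4.4.
- We have $b=(I-T)\,\partial_\xi s^*(0)\ne0$, by Lemma 4.5.
- We have $T\mathcal W\subset\mathcal W$ and $b\in\mathcal W$, because the iteration for $Q$ involves neither $P$ nor $\xi$.

*(Realizing a quadratic feedback)* For $j\ge2$, let $h_j=\langle G_jH_j^\top,M_j\rangle$, which is positive at $s^*$. Put $h=\prod_{j\ge2}h_j$. A *probe* is a function of $s$ of the form

$$\ell=\lambda+\sum_{j\ge2}\langle L_j,M_j\rangle/h_j ,$$

with a constant $\lambda$ and constant matrices $L_j$. For each probe, $h\ell$ is multilinear in $(M_2,\dots,M_m)$.

The class $s_j$ can be recovered smoothly from $M_j/h_j$ and $Q_j$: choose $V_j$ with $V_jV_j^\top=Q_j$ and set $U_j=M_jV_j(V_j^\top V_j)^{-1}$. So the differential of $(M_j/h_j)_{j\ge2}$ is injective on $\mathcal W$. Hence every linear functional on $\mathcal W$ is the restriction of the differential of a probe that vanishes at $s^*$.

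Given three probes $\ell_0,\ell_1,\ell_2$ and $\delta>0$, put $R_0=I-e_re_r^\top$ and define

$$F_\delta(M)=h\,\Big\langle\big[G_1R_0+\delta\ell_1ge_1^\top+(\delta^2g_r+\delta^2\ell_0g-\delta\ell_2g_1)e_r^\top\big]H_1^\top,\;M_1\Big\rangle. \tag{5}$$

This form is multilinear, so a positive multiple of it comes from an admissible cross-covariance.

**Lemma 4.6.** *Put $\xi(s)=\ell_0+\ell_1\ell_2$. Consider the open set of states on which all $H_j^\top V_j$ are invertible, all $h_j$ are positive and $G_1(\xi(s))$ has full rank. On any compact subset, both algorithms for $F_\delta$ have positive margins for small $\delta>0$. As $\delta\to0$, their sweeps converge there in $C^1$ to*

$$(s_1,s)\mapsto\big(\Theta_1(s,\xi(s)),\ \Theta(s,\xi(s))\big).$$

*Here $\Theta_1$ is an analytic map that does not depend on the probes, and $H_1^\top V_1$ is invertible at its values.*

*Proof.* The matrix in square brackets in (5) equals $\hat GR$, where

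$$\hat G=G_1+\delta\ell_1ge_1^\top+(\ell_0+\ell_1\ell_2)ge_r^\top,\qquad R=R_0+\delta^2e_re_r^\top-\delta\ell_2e_1e_r^\top .$$

Indeed, the last column of $\hat GR$ is

$$\delta^2\big(g_r+(\ell_0+\ell_1\ell_2)g\big)-\delta\ell_2(g_1+\delta\ell_1g),$$

in which the products $\ell_1\ell_2$ cancel. This factorization needs $r\ge2$. Since $\det R=\delta^2$, Proposition 4.1 applies to $C_1=\hat G(hR)H_1^\top$. It returns $(\hat U\operatorname{polar}(N),\hat V)$ with $\det N>0$.

The matrices $\hat U,\hat V,N$ are analytic up to $\delta=0$, where $N$ has rank $r-1$. When $\det N>0$, the polar factor is the maximizer $O(N)$ of $\langle N,O\rangle$ over $SO(r)$. We claim that $O(N)$ is also analytic near any matrix of rank $r-1$.

Multiplying by rotations, take that matrix to be $\operatorname{diag}(\sigma_1,\dots,\sigma_{r-1},0)$. Its unique maximizer is $I$. Along $O=e^{t\Omega}$, with $\Omega\neq0$ skew-symmetric, the second derivative is $-\sum_{i<k}(\sigma_i+\sigma_k)\Omega_{ik}^2<0$. The implicit function theorem proves the claim.

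Thus the update of mode 1 extends analytically to $\delta=0$. There $\hat G=G_1(\xi)$ and $R=R_0$, and this defines $\Theta_1(s,\xi)$. Its output has $P_1=\Pi(A_1,G_1(\xi))$ and $Q_1=\Pi(B_1,H_1)$, and it satisfies

$$h\langle G_1R_0H_1^\top,M_1\rangle=\langle N,O(N)\rangle>0 .$$

At $\delta=0$, the form (5) is $\langle G_1R_0H_1^\top,M_1\rangle\prod_{j\ge2}h_j$. By induction on $j$ and Proposition 4.1, each later $C_j$ is a positive multiple of $G_jH_j^\top$. These steps therefore have positive margins at $\delta=0$ and compute $\Theta$. They are analytic in $\delta$ and the state nearby, which proves the lemma. □

*(Rescaling)* Choose an inner product on $\mathcal W$ for which $\|T|_{\mathcal W}\|<1$ and $\|b\|=1$. Choose probes $\ell,\ell'$ vanishing at $s^*$ whose differentials there satisfy

$$d\ell(x)=\langle b,x\rangle,\qquad d\ell'(x)=\langle b,Tx\rangle\qquad(x\in\mathcal W).$$

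For $a\in\mathbb R$ and $\mu>0$, take

$$\ell_0=\mu a-\ell',\qquad\ell_1=\ell,\qquad\ell_2=-\ell/\mu .$$

Use a chart centered at $s^*$ and write $s=\mu x$. Taylor expansion shows that, as $\mu\to0$,

$$\mu^{-1}\Theta\big(\mu x,\xi(\mu x)\big)\longrightarrow Tx+b\,\big(a-d\ell'(x)-d\ell(x)^2\big)$$

in $C^1$ on compact sets. In the same sense, $\Theta_1(\mu x,\xi(\mu x))$ tends to the constant $s_1^*=\Theta_1(s^*,0)$.

Since $d\ell(b)=1$, the subspace $\mathcal W$ has a complement $\mathcal W'$ contained in $\ker d\ell$. Write $x=y+vb+w$, with $y\in\mathcal W'$, $v\in\mathbb R$ and $w\in\mathcal W\cap b^\perp$. Then $v=d\ell(x)$. The functional $\beta=d\ell\circ T-d\ell'$ vanishes on $\mathcal W$, so the limit map is

$$(s_1,y,v,w)\mapsto\big(s_1^*,\ \ T_1y,\ \ a-v^2+\beta(y),\ \ T_2w+T_3v+T_4y\big), \tag{6}$$

with linear maps $T_i$. Here $T_1$ is induced by $T$ on the quotient by $\mathcal W$, so $\|T_1\|<1$ in a suitable norm. The map $T_2$ is the orthogonal compression of $T|_{\mathcal W}$ to $b^\perp$, so $\|T_2\|<1$.

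Fix a compact neighborhood $\mathcal N$ of $s_1^*$ on which $H_1^\top V_1$ is invertible, and any compact set of values of $x$. Choose first $\mu$ and then $\delta$ small. By Lemma 4.6, both rescaled sweeps then have positive margins and are as close to (6) in $C^1$ as we wish. The same holds for all sufficiently close covariance triples. It remains to prove the two conclusions for all maps close to (6).

*(Attracting cycles)* Let $f_p(a)$ be the $p$-th iterate of $0$ under $v\mapsto a-v^2$, and let $a_p$ be the largest zero of $f_p$ in $[0,2]$. Then $a_1=0$ and $a_2=1$. For $p\geq 2$ we have $f_{p+1}(a_p)=a_p>0$ and $f_{p+1}(2)=-2$, so $a_{p+1}>a_p$. Thus for $a=a_p$, the point $0$ has least period $p$.

Take this orbit for $v$, together with $s_1=s_1^*$, $y=0$ and the unique $p$-periodic solution of the contracting recursion for $w$. This is an orbit of (6) with least period $p$. The Jacobian of its return map is block triangular, with diagonal blocks $0,T_1^p,0,T_2^p$. The orbit is therefore attracting and persists under small $C^1$ perturbations.

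*(Chaos)* Take $a=7$ and

$$\mathcal B=\{s_1\in\mathcal N,\ \|y\|\le y_0,\ |v|\le4,\ \|w\|\le w_0\}.$$

Choose $y_0>0$ so that $|\beta(y)|\le1$ on $\mathcal B$. Then choose $w_0$ with $\|T_2\|w_0+4\|T_3\|+\|T_4\|y_0<w_0$.

Under (6), images of points of $\mathcal B$ satisfy the constraints on $s_1,y,w$ strictly. The new $v$ exceeds $4$ when $|v|=1$, and it is below $-4$ when $|v|=4$. All sufficiently close maps share these properties.

Let $\mathcal B_\pm=\mathcal B\cap\{1\le\pm v\le4\}$. Call a path in $\mathcal B$ *crossing* if it joins the faces $v=-4$ and $v=4$. By the properties just listed, a crossing path has a subpath in $\mathcal B_+$ whose image is crossing, and likewise for $\mathcal B_-$. Any sequence of signs therefore gives nested compact parameter intervals. A common point has the prescribed itinerary. Its trajectory is regular because it stays in the compact set $\mathcal B$. □

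For ranks below the dimensions, Theorems 4.2 and 4.3 together give the following equivalence for either algorithm. *All regular trajectories converge, for all admissible cross-covariances, if and only if every mode in $J$ is separable for both views.*

Separability of the population does not protect a finite sample.

**Corollary 4.7.** *Let $r_j<\min(d_j,d_j')$ for all $j$, and let $J\neq\emptyset$. Suppose that $n\ge\prod d_j+\prod d'_j$ and that the sample has an everywhere positive density. Then almost surely the sample covariances satisfy the hypothesis of Theorem 4.3. For each $p\geq 2$, with positive probability both algorithms have an attracting cycle of least period $p$.*

*Proof.* Separability of a mode is an algebraic condition on the covariance. It fails for the diagonal covariance with one entry equal to $2$ and all others equal to $1$. Hence it holds only on a null set of samples. The open set of covariance triples given by Theorem 4.3 has a nonempty open preimage in the space of samples. □

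## 5 Examples

The cycles constructed above have small amplitude. We now give two examples in which the loadings move through whole circles. Both have $m=2$ and ranks $(2,1)$, and we write $u=U_2$ and $v=V_2$.

### 5.1 Data without a Fixed Point

Let $X$ be $2\times2$, let $Y=(Y_1,Y_2)^\top$ be $2\times1$, and let $\Omega$ be the rotation of the plane by $\pi/2$. Set

$$\Sigma_{XX}=I+3\operatorname{vec}(I)\operatorname{vec}(I)^\top,\qquad\Sigma_{YY}=I,$$

$$\mathbf E[Y_1X]=\tfrac14(4I+\Omega),\qquad\mathbf E[Y_2X]=\tfrac14(2I+2\Omega).$$

This cross-covariance is admissible, because $\|\Sigma_{XX}^{-1/2}\Sigma_{XY}\|_F^2=\frac18\big(\frac{20}7+5\big)=\frac{55}{56}<1$.

**Proposition 5.1.** *For these data, every sweep of either algorithm rotates $u$ by the angle $\alpha=\arctan(3/17)$. For all covariance triples in a neighborhood, every trajectory is regular and none converges.*

*Proof.* Normalize so that $v=1$ and $u=(\cos\varphi,\sin\varphi)^\top$, and put $R=[u,\Omega u]$. Then $B_1=I$ and

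$$A_1=I+3uu^\top=R\begin{pmatrix}4&0\\0&1\end{pmatrix}R^\top,\qquad C_1=\frac14R\begin{pmatrix}4&2\\1&2\end{pmatrix},\qquad K_1=\frac14R\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

The polar factor of $K_1$ is $R$. By Proposition 4.1, both algorithms return $U_1=[u/2,\Omega u]$ and $V_1=I$. Next,

$$A_2=(\operatorname{tr}P_1)I+3P_1=R\begin{pmatrix}2&0\\0&17/4\end{pmatrix}R^\top,$$

$$C_2=\tfrac14(4I-\Omega)\tfrac u2+\tfrac14(2I-2\Omega)\Omega u=u+\tfrac38\Omega u .$$

The new loading is proportional to $A_2^{-1}C_2=\frac12\big(u+\frac3{17}\Omega u\big)$, as claimed.

For nearby covariances, $C_1$ remains invertible and $C_2$ remains nonzero, uniformly in $\varphi$. The matrices $V_j$ are square, so Proposition 4.1 applies at every state. Both algorithms reduce to a map of the circle that advances $\varphi$ by an amount in $[\alpha/2,3\alpha/2]$. Hence every trajectory is regular and none converges. □

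Neither component is negligible here, since the canonical correlations in the first mode are $3/4$ and $1/4$. For independent samples from a distribution with this covariance, the law of large numbers shows that, with probability tending to one, both algorithms fail from every initial point.

### 5.2 Exponential Growth of Inexact Updates

For one component per mode, [2, Theorem 4.5] bounds the effect of solving the least squares subproblems to additive accuracy $\eta$. The bound is $\sqrt\eta$ times a factor exponential in the number of sweeps. The next example shows that any extension to several components must keep such a factor, even for almost every initial point and nearly white data.

Let $X$ and $Y$ be $3\times3$, with rows and columns indexed by $0,1,2$. All entries have variance one, and the only other nonzero covariances are

$$\operatorname{Cov}(X_{10},X_{11})=\operatorname{Cov}(X_{10},X_{22})=\operatorname{Cov}(X_{20},X_{12})=-\varepsilon,\qquad\operatorname{Cov}(X_{20},X_{21})=\varepsilon,$$

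$$\operatorname{Cov}(X_{00},Y_{00})=\tfrac12,\qquad\operatorname{Cov}(X_{11},Y_{10})=\operatorname{Cov}(X_{22},Y_{10})=\tfrac12\varepsilon^2 .$$

For small $\varepsilon$, the joint covariance is positive definite. The eigenvalues of $\Sigma_{XX}$ lie in $[1-\sqrt2\varepsilon,1+\sqrt2\varepsilon]$.

**Proposition 5.2.** *Fix a sufficiently small $\varepsilon>0$. The first step of either algorithm has positive margin outside a null set of initial points, and every trajectory with such a first step is regular. Moreover:*

1. *For almost every initial point, the column space of $U_1$ does not converge.*
2. *For every initial point at which the first HOPM step has positive margin, there is $c>0$ with the following property. For every $\eta\in(0,1]$, one can solve one least squares subproblem to accuracy $\eta$, and all others exactly, so that*
$$\max_{i\le k}\|u_i-u_i^*\|\ge c\min\{1,\ 1.9^k\sqrt\eta\}\qquad\text{for all }k\ge1 .$$
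*Here $u_i$ and $u_i^*$ are the inexact and exact values of $u/\|u\|$ after $i$ sweeps.*

*Proof.* Identify the last two coordinates of $a\in\mathbb R^3$ with $\hat a\in\mathbb C$, and use the real inner product on $\mathbb C$. Then

$$\operatorname{Var}(a^\top Xu)=\|a\|^2\|u\|^2-2\varepsilon u_0\langle\hat u,\hat a^2\rangle .$$

The columns of $C_1$ are $\frac{v_0}2(u_0,0)$, $\frac{v_0}2(0,\varepsilon^2\hat u)$ and zero. So the first margin is positive exactly when $u_0v_0\neq0$ and $\hat u\neq0$, with the further condition for HOPM that the top $2\times2$ block of $V_1$ is invertible.

Changing the sign of $u$ or $v$ only changes signs in later iterates. We may therefore take $v_0>0$ and $u=(\cos t,\ e^{i\varphi}\sin t)$ with $0<t<\pi/2$.

*(The sweep)* Put $\tau=\varepsilon\sin2t$. The matrix $A_1$ fixes the first coordinate and acts on $\mathbb C$ by $z\mapsto z-\tau e^{i\varphi}\bar z$. Proposition 4.1 gives $V_1=[e_0,e_1]$ and $U_1=[e_0,(0,w)]$, where

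$$w=\frac{e^{i\varphi}+\tau}{\sqrt{(1-\tau^2)(1+\tau\cos\varphi)}} .$$

Put $\kappa=1+|w|^2$. In the second mode,

$$A_2x=\big(\kappa x_0-\varepsilon\langle w^2,\hat x\rangle,\ \ \kappa\hat x-\varepsilon x_0w^2\big),\qquad C_2=\tfrac12(1,\varepsilon^2w)\,e_0^\top .$$

Hence the new $v$ is proportional to $e_0$, and the new $u$ is proportional to the solution of $A_2x=(1,\varepsilon^2w)$. Solving this system gives

$$e^{i\varphi'}\tan t'=\frac\varepsilon\kappa\Big(w^2+\frac{\varepsilon w}{x_0}\Big),\qquad x_0=\frac{\kappa+\varepsilon^3\langle w^2,w\rangle}{\kappa^2-\varepsilon^2|w|^4}. \tag{7}$$

At $\varepsilon=0$ we have $w=e^{i\varphi}$, $\kappa=2$ and $x_0=1/2$. So $(\varphi',t')$ extends analytically to $\varepsilon=0$ and to the closed cylinder $0\le t\le\pi/2$. Uniformly on that cylinder,

$$(\varphi',t')=(2\varphi,0)+O(\varepsilon)\quad\text{in }C^1 .$$

Equation (7) also gives $t'\in[\varepsilon/4,\varepsilon]$ for small $\varepsilon$. This bounds all later margins from below and proves regularity.

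*(Expansion)* For small $\varepsilon$, the sweep preserves the cone $|dt|\le|d\varphi|$, and on this cone it multiplies $d\varphi$ by a factor in $[1.9,2.1]$. Take two points with the same $t$ and angles differing by $\Delta\in(0,1]$, and follow the segment that joins them. The difference of their angles, lifted to $\mathbb R$, grows by a factor in $[1.9,2.1]$ at each sweep. It therefore lies in $[1,2.1]$ at some time, and this time tends to infinity uniformly as $\Delta\to0$.

*(Statement 1)* Fix the initial $t$, an integer $k_0$ and a rational number $\psi$. Consider the initial angles for which $\varphi_k$ is within $1/4$ of $\psi$, modulo $\pi$, for all $k\ge k_0$. By the expansion property these angles are uniformly separated, so there are finitely many of them on the circle.

Since $\arg w=\varphi+O(\varepsilon)$, convergence of the column space of $U_1$ places the initial angle in one of these countably many finite sets. Fubini's theorem completes the argument.

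*(Statement 2)* In the first sweep, replace the solution $x$ of the least squares problem for $u$ by $(x_0,e^{i\Delta}\hat x)$. The excess in the quadratic objective is $O(\Delta^2)$. It is at most $\eta$ for $\Delta=c_0\sqrt\eta$, with a suitable $c_0\in(0,1]$.

The next $v$ is still a positive multiple of $e_0$. The two runs now have the same $t$, and their angles differ by $\Delta$. At some sweep $i\le k$, their lifted angles therefore differ by an amount between $\min\{1,1.9^{k-1}\Delta\}$ and $2.1$. Both values of $t$ lie in $[\varepsilon/4,\varepsilon]$, so $\|u_i-u_i^*\|$ is at least a constant times this amount. □

## 6 Conclusion

For positive definite within-view covariances and ranks below the dimensions, we have found the exact limit of the convergence guarantee of [2]. Convergence of all regular trajectories, for every cross-covariance, holds precisely when each mode with several components is separable in both views. Otherwise both algorithms can have attracting cycles of any period and can be chaotic, on open sets of data.

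In practice, once some rank exceeds one, unrestricted sample covariances almost never satisfy the condition. Replacing them by positive definite Kronecker product estimates restores convergence of regular trajectories by Theorem 4.2, whether or not the Kronecker model is true. We have not treated trajectories whose margins approach zero, or versions of the algorithms with a ridge term in each mode.
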